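# Universal edge correlations of interacting trapped fermions in the mean-field regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ spinless fermions in dimension $d\ge2$, with $\hbar=N^{-1/d}$ and a pair interaction of strength $1/N$. The trap is $C^{1,\alpha}$ with $\alpha>1/2$ and grows at most polynomially. The interaction may be any real positive definite $C^2$ function, and in $d=3$ it may include the unregularized Coulomb repulsion. We prove that, near each regular point of the Thomas–Fermi edge, the rescaled reduced density matrices of every ground state converge locally uniformly to determinants of the free-fermion edge kernel. In $d=2$ we assume that the whole edge is regular. The error is $O(N^{-1/(3d)})$, an order that cannot be improved even without interaction. In $d=3$ we also show that the normalized density is within $O(N^{-1/3})$ of the Thomas–Fermi density, uniformly in space.

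---

A trapped Fermi gas fills a bounded region, and the local density approximation fails in a thin layer at its boundary. Kohn and Mattsson [1] proposed to describe this layer, for electrons, by independent particles in a linear effective potential. For free fermions the picture is well understood. In one dimension the edge is governed by the Airy kernel of random matrix theory [2]. Dean, Le Doussal, Majumdar and Schehr [3] found its counterpart in dimension $d$,

$$
\mathcal K_{\rm edge}(a,b)=\int\frac{d^dq}{(2\pi)^d}\,e^{-iq\cdot(a-b)}\,\mathrm{Ai}_1\!\Big(2^{2/3}q^2+\frac{a_1+b_1}{2^{1/3}}\Big),\qquad \mathrm{Ai}_1(z)=\int_z^\infty \mathrm{Ai}(s)\,ds. \tag{1}
$$

This is the kernel of the projection $\mathbf 1(-\Delta+a_1\le0)$. Deleporte and Lambert [4, Theorem II.2] proved the convergence to (1) for smooth traps, with error $O(\hbar^{1/3})$.

These results use the fact that the ground state is a Slater determinant. With interactions, Stéphan [5] argued that in one dimension the edge generically remains free, while inverse-square repulsion changes the universality class [5,6]. In the mean-field regime the many-body ground state obeys Thomas–Fermi theory on the macroscopic scale [7,8], and rates are known [9]. Pointwise and $L^p$ laws for the density have been proved within the Hartree–Fock and Hartree approximations [10,11]. These mean-field results do not resolve the edge layer. To our knowledge, the Kohn–Mattsson picture has not been derived from the many-body Schrödinger equation with Coulomb forces.

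In this Letter we give such a derivation in the mean-field regime, with the same error as for free fermions. Let $d\ge2$ and $\hbar=N^{-1/d}$. On the space $\mathcal H_n$ of antisymmetric functions in $L^2(\mathbb R^{dn})$, consider

$$
H_n=\sum_{i=1}^n\big(-\hbar^2\Delta_i+V(x_i)\big)+\frac1N\sum_{i<j}w(x_i-x_j), \tag{2}
$$

and let $E_n$ be its lowest eigenvalue. The system of interest has $n=N$. We assume the following.

**(A1)** $V\in C^{1,\alpha}_{\rm loc}$ with $\frac12<\alpha<1$, $V$ is polynomially bounded, and $V\to+\infty$ at infinity.

**(A2)** $w=w_0+\kappa/|x|$, where $w_0$ is real, $C^2$ and positive definite, $\kappa\ge0$, and $\kappa=0$ unless $d=3$.

The Thomas–Fermi functional is then strictly convex. Its minimizer $\rho$ is bounded, has compact support, and solves [7,8]

$$
\rho=c_d(\mu-W)_+^{d/2},\qquad W=V+w*\rho,\qquad \int\rho=1,\qquad c_d=\frac{(4\pi)^{-d/2}}{\Gamma(d/2+1)}. \tag{3}
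$$

A point of the edge $\{W=\mu\}$ is *regular* if $\nabla W\ne0$ there.

**(A3)** If $d=2$, every point of the edge is regular.

For a unit vector $\Psi\in\mathcal H_n$ and $\mathbf x\in\mathbb R^{dk}$, put $u_k(\mathbf x)=\sqrt{n!/(n-k)!}\,\Psi(\mathbf x,\cdot)\in\mathcal H_{n-k}$. The reduced density matrices are $\gamma^{(k)}(\mathbf x;\mathbf y)=\langle u_k(\mathbf y),u_k(\mathbf x)\rangle$, and the correlation functions are $\rho^{(k)}(\mathbf x)=\|u_k(\mathbf x)\|^2$. Pointwise statements hold for arguments outside a null set of $\mathbb R^{dk}$.

**Theorem 1.** *Assume (A1)–(A3). Let $x_0$ be a regular edge point, take the first axis along $\nabla W(x_0)$, and set $\ell=(\hbar^2/|\nabla W(x_0)|)^{1/3}$. For every $k$ and every bounded $B\subset\mathbb R^d$ there is a constant $C$ such that, for all large $N$, every ground state of $H_N$ satisfies*

$$
\Big|\ell^{dk}\,\gamma^{(k)}\big((x_0+\ell a^i)_{i\le k};(x_0+\ell b^j)_{j\le k}\big)-\det_{i,j\le k}\mathcal K_{\rm edge}(a^i,b^j)\Big|\le CN^{-1/(3d)},\qquad a^i,b^j\in B. \tag{4}
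$$

Neither $w_0$ nor $\kappa$ has to be small, and the ground state may be degenerate. The interaction can move the edge by a macroscopic distance, but it enters (4) only through $x_0$ and $\nabla W(x_0)$.

For example, take pure Coulomb repulsion and a radial $C^2$ trap with $\Delta V>0$, such as $|x|^2$. The outer boundary of the cloud is then regular: otherwise $W''=\Delta V>0$ there, and $\rho$ would vanish on both sides of it.

The main step is to control the potential $\Phi(x)=N^{-1}\sum_jw(x-x_j)$ created by the particles.

**Theorem 2.** *Assume (A1)–(A3). For large $N$, every ground state $\Psi$ of $H_N$ satisfies*

$$
\sup_x\big\|\big(\Phi(x)-w*\rho(x)\big)\Psi\big\|\le C\hbar,\qquad |E_N-E_{N-1}-\mu|\le C\hbar. \tag{5}
$$

*If $d=3$, then also $\|N^{-1}\rho^{(1)}-\rho\|_\infty\le C\hbar$.*

We outline the argument here and give the proofs in the Supplementary Material. Let $\mathsf c(f)$ and $\mathsf c^*(f)$ be the annihilation and creation operators. For a unit vector $\Psi\in\mathcal H_n$, define

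$$
Jf=\mathsf c^*(f)\Psi\oplus\overline{\mathsf c(f)\Psi},\qquad L=(H_{n+1}-E_n)\oplus(E_n-H_{n-1}), \tag{6}
$$

where the bar denotes complex conjugation. By the anticommutation relations, $J$ is a linear isometry from $L^2(\mathbb R^d)$ into $\mathcal H_{n+1}\oplus\mathcal H_{n-1}$. If $\Pi$ projects onto the second summand and $\mu_n=E_n-E_{n-1}$, then

$$
\|\mathsf c(f)\Psi\|^2=\langle Jf,\Pi Jf\rangle,\qquad \mathbf 1(L<\mu_{n+1})\le\Pi\le\mathbf 1(L\le\mu_n). \tag{7}
$$

Thus $L$ takes over the role of the one-particle Hamiltonian of the free problem.

*Sum rule.* Let

$$
h_\Psi=-\hbar^2\Delta+U_\Psi,\qquad U_\Psi=V+N^{-1}w*\rho^{(1)},\qquad R=LJ-Jh_\Psi. \tag{8}
$$

For a ground state, $J^*R$ is the exchange operator, and $R^*R$ is the variance of $\Phi$ up to exchange terms. These identities are the first two moment sum rules for the one-particle spectral function, familiar in many-body physics [12].

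*Global density.* An energy estimate bounds the long-range part of the fluctuation of $\Phi$ by $C\hbar$. For Coulomb forces the remaining part is bounded self-consistently. A fluctuation of size $\sigma$ changes the density by $O(\sigma)$. The part of this change within distance $r$ of a point creates a potential of only $O(r^2\sigma)$ there. For small $r$ this closes the estimate.

*Edge kernel.* The energy scale of the edge is $\hbar^{2/3}$, so $R$ has relative size $\hbar^{1/3}$. A Tauberian argument converts this into an error of the same order for $\gamma^{(1)}$. We then prove Wick's rule to the same accuracy, and pass to pointwise values with the heat kernel of the linear potential.

*Optimality.* Take $w=0$, $V=|x|^2$, and $N$ such that the top shell is partly filled. Let $P_*$ project onto that shell. The shell has an orthonormal basis in which only one orbital is nonzero at $x_0$. Occupying this orbital or leaving it empty gives two ground states whose densities at $x_0$ differ by $P_*(x_0,x_0)$.

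Separate the normal coordinate and keep the transverse levels up to $\hbar^{-1/3}$. By the Plancherel–Rotach asymptotics, each normal Hermite function has square at least $c\hbar^{-1/3}$ at $x_0$. The transverse densities add up to at least $c\hbar^{-2(d-1)/3}$. Hence $\ell^dP_*(x_0,x_0)\ge c\hbar^{1/3}$, and the order of the error in (4) is sharp.

*Conclusion.* The kernel (1) describes the edge of the mean-field Fermi gas, including the three-dimensional Coulomb gas, with the accuracy known for free fermions. We have not treated $d=1$, the interaction $1/|x|$ in $d=2$, singular edge points, or couplings stronger than $1/N$.

---

# Supplementary Material

We subtract $\mu$ from $V$, so that $\mu=0$, and take $N$ large. We write $\lambda=\hbar^{1/3}$ and $\langle x\rangle=1+|x|$. Constants $C,c,m$ are independent of $N$ and of the state. They may depend on $k$ and on finitely many seminorms of Schwartz test functions. We fix a smooth real function $\theta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

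## I. Comparison of spectral measures

Call a positive measure $\nu$ on $\mathbb R$ *$s$-regular* if $\nu(\mathbb R)\le C$ and $\nu([-y,y])\le Cy$ for $y\ge s$. Write $\nu\sim_s\nu'$ if both measures are $s$-regular and their masses on $(-\infty,0]$ differ by $O(s)$.

We use Esseen's inequality [13] in the following form. If $\nu$ and $\nu'$ have equal mass and one has a bounded density, their distribution functions differ by at most $\pi^{-1}\int|\hat\nu(t)-\hat\nu'(t)|\,dt/|t|$.

**Lemma 1.** *Let $h$ and $L$ be self-adjoint, let $J$ be an isometry with $JD(h)\subset D(L)$, and put $R=LJ-Jh$. Suppose that $0<s\le1/8$ and*

$$
\|Rv\|^2\le s^2\|v\|\,(\|v\|+\|hv\|),\qquad \|J^*R\|\le s/\log(1/s).
$$

*Let $\nu$ and $\nu'$ be the spectral measures of $(h,f)$ and $(L,Jf)$. If one of them is $s$-regular, then $\nu\sim_s\nu'$.*

*Proof.* Let $S(y)$ and $S'(y)$ be the Stieltjes transforms of $\nu$ and $\nu'$ at $iy$. Put $v_\pm=(h\mp iy)^{-1}f$ and $G=(L-iy)^{-1}$. The identities $GJf=Jv_+-GRv_+$ and $G^*Jf=Jv_--G^*Rv_-$ give

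$$
S'-S=-\langle v_-,J^*Rv_+\rangle+\langle Rv_-,GRv_+\rangle.
$$

Now $\|v_\pm\|^2=y^{-1}\operatorname{Im}S\le Cy^{-2}$ and $\|hv_\pm\|\le\|f\|\le C$. Therefore

$$
|S'-S|\le\Big(\frac{s}{y\log(1/s)}+\frac{s^2}{y^2}\Big)\operatorname{Im}S+\frac{Cs^2}{y^2}.
$$

For $y\ge\eta:=2s$ this is at most $\frac12\operatorname{Im}S+C$. Regularity is equivalent to boundedness of the imaginary part for $y\ge\eta$, so both measures are regular. It follows that $\operatorname{Im}S\le C/(1+y)$ in this range, that $\int_\eta^\infty|S'-S|\,dy\le Cs$, and that $|S'(\eta)-S(\eta)|\le C$.

Finally, apply Pleijel's formula [14] to both measures:

$$
\nu((-\infty,0])=\tfrac12\nu(\mathbb R)-\frac1\pi\int_\eta^\infty\operatorname{Re}S\,dy-\frac\eta\pi\operatorname{Re}S(\eta)+O\big(\eta\operatorname{Im}S(\eta)\big).
$$

The formula follows by integrating $|\arctan(\eta/t)-\eta t/(t^2+\eta^2)|\le C\eta^2/(t^2+\eta^2)$ against $\nu$. ∎

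**Lemma 2.** *Let $h=-\Delta+U$ and $\tilde h=-\Delta+\tilde U$ have continuous potentials and be essentially self-adjoint on $C_c^\infty$. Suppose that $U=\tilde U$ and $|U|\le M$ on $\{|x|\le3r\}$, where $M\ge1$, $\sqrt M/r\le Cs$, and $s$ is small. Let $\nu$ and $\tilde\nu$ be the spectral measures of a Schwartz function $f$. If one of them is $s$-regular, then $\nu\sim_s\tilde\nu$.*

*Proof.* Take a smooth partition $\chi_1^2+\chi_2^2=1$ at scale $r$, with $\chi_1=1$ for $|x|\le r$ and $\chi_1=0$ for $|x|\ge2r$. Put $Jv=\chi_1v\oplus\chi_2v$ and $L=\tilde h\oplus h$. Then $Rv=\bigoplus_i[-\Delta,\chi_i]v$ and $J^*R=\sum_i|\nabla\chi_i|^2=O(s^2)$.

Integration by parts gives $\int_{|x|\le2r}|\nabla v|^2\le C(M\|v\|^2+\|v\|\|hv\|)$. So Lemma 1 applies with a multiple of $s$. The spectral measure of $(L,Jf)$ differs from $\tilde\nu$ by $O(1/r)$ in total variation. ∎

The next lemma is a version of the complex deformation method [15].

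**Lemma 3.** *Let $A$ and $H$ be self-adjoint, with $e^{-i\tau A}He^{i\tau A}=H+Y(\tau)$. Suppose that $Y$ is a norm-smooth family of bounded operators, $Y'\ge c>0$, and $\|Y^{(j)}\|\le C_j$ for all $j\ge1$. Then, for every $p$,*

$$
|\langle f,e^{-itH}f\rangle|\le C\langle t\rangle^{-p}\|\langle A\rangle^pf\|^2,
$$

*where $C$ depends only on $p$, $c$ and the $C_j$.*

*Proof.* It suffices to treat large $t>0$. Put $\beta=t^{-1/2}$. Choose a real even $\psi$ with $\hat\psi\in C_c^\infty$ equal to $1$ near $0$, and let $Y_\beta=Y*\beta^{-1}\psi(\cdot/\beta)$. This family is entire, and

$$
e^{-i\tau A}\big(H+Y_\beta(0)\big)e^{i\tau A}=H+Y_\beta(\tau)\qquad(\tau\in\mathbb R).
$$

All moments of $\psi$ of positive order vanish. Taylor's formula therefore gives $Y_\beta(0)=O(\beta^\infty)$ and $Y_\beta(-i\beta)=-i\beta Y'(0)+O(\beta^2)$. Hence $\|e^{-it(H+Y_\beta(-i\beta))}\|\le e^{-c\beta t/2}$.

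For $f_1=\mathbf 1(|A|\le ct/8)f$, analytic continuation to $\tau=-i\beta$ yields

$$
|\langle f_1,e^{-it(H+Y_\beta(0))}f_1\rangle|\le e^{c\beta t/4-c\beta t/2}\|f\|^2.
$$

Removing $Y_\beta(0)$ costs $O(t\beta^\infty)\|f\|^2$, and $\|f-f_1\|\le Ct^{-p}\|\langle A\rangle^pf\|$. ∎

## II. Derivation of the one-particle estimates

In this section $h=-\hbar^2\Delta+U$, where $U-V$ ranges over a bounded subset of $C^{1,\alpha}(\mathbb R^d)$. We need this uniformity because $U_\Psi$ depends on $N$ and is not known to be uniformly smooth. For smooth potentials see [4,16], and for the integrated Weyl law at this regularity see [17]. The rescaling in the next proof is Ivrii's [16].

Let $|E|\le1$. By Agmon's estimate, outside a fixed large ball the density $\mathbf 1(h\le E)(x,x)$ is $O(\hbar^\infty)$ in $L^1\cap L^\infty$.

**Lemma 4.** *For $x$ in this ball and $\Lambda=|E-U(x)|+\hbar^{2/3}$,*

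$$
\big|\hbar^d\,\mathbf 1(h\le E)(x,x)-c_d(E-U(x))_+^{d/2}\big|\le C\hbar\,\Lambda^{(d-3)/2}.
$$

*Proof.* Put $\varepsilon=\hbar\Lambda^{-3/2}\le1$ and write points as $x+\hbar\Lambda^{-1/2}y$. Then $(h-E)/\Lambda=h_b+q$, where $h_b=-\Delta+b$, $|b|=1-\varepsilon^{2/3}$ and $q(0)=0$. Everywhere, $q\ge-C\varepsilon|y|$ and $|q|\le C\varepsilon\langle y\rangle^m$. On $\{|y|\le1/\varepsilon\}$,

$$
|\nabla q|\le C\varepsilon,\qquad [\nabla q]_\alpha\le C\varepsilon^{1+\alpha}. \tag{S1}
$$

We must show that $q$ changes $\mathbf 1(h_b\le0)(0,0)$ by $O(\varepsilon)$.

*Reduction to a test function.* The Feynman–Kac formula gives $\|e^{-h_b-q}\delta_0-e^{-h_b}\delta_0\|\le C\varepsilon$. For Schwartz $v$, Duhamel's formula gives $\|(e^{it(h_b+q)}-e^{ith_b})v\|\le C\varepsilon\langle t\rangle^{m+1}$. The function $e^E\theta(E)$ is Schwartz, so Fourier inversion yields

$$
\|\theta(h_b+q)\delta_0-f\|\le C\varepsilon,\qquad f=\theta(h_b)\delta_0.
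$$

It thus suffices to show that the spectral measures of the Schwartz function $f$ for $h_b+q$ and $h_b$ are related by $\sim_\varepsilon$. This is trivial unless $\varepsilon$ is small, so we may assume $|b|\ge\frac12$. By Lemma 2 we may cut $q$ off at $|y|\approx c/\varepsilon$. Then (S1) holds globally and $|q|\le1/20$.

*Localization in momentum.* Choose a finite smooth partition $\sum_j\eta_j(\xi)^2=1$, with each $\eta_j$ constant near infinity. Choose real functions $T_j$ equal to $|\xi|^2+b$ on $\operatorname{supp}\eta_j$, each of one of two types:

(i) $T_j\ge\frac18$ everywhere, or $T_j\le-\frac18$ everywhere;

(ii) $e_j\cdot\nabla T_j\ge c$ for a unit vector $e_j$, and all derivatives of $T_j$ of positive order are bounded.

For a small support near a point $\xi_j$ of the Fermi sphere, type (ii) is obtained by cutting off the quadratic term in the expansion of $|\xi|^2+b$ about $\xi_j$.

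With $p=-i\nabla$, apply Lemma 1 to $h_b+q$, $Jv=\bigoplus_j\eta_j(p)v$ and $L=\bigoplus_j(T_j(p)+q)$. Here

$$
Rv=\bigoplus_j[q,\eta_j(p)]v,\qquad J^*R=-\tfrac12\sum_j\big[\eta_j(p),[\eta_j(p),q]\big].
$$

Up to a constant, $\eta_j(p)$ is convolution with a Schwartz function. These commutators therefore involve first and second differences of $q$, and (S1) gives $\|R\|\le C\varepsilon$ and $\|J^*R\|\le C\varepsilon^{1+\alpha}$. It remains to compare $T_j(p)+q$ with $T_j(p)$ on $f_j=\eta_j(p)f$.

*Removal of $q$.* In type (i), both operators have the same sign and no spectrum near $0$. In type (ii), put

$$
Z(\vartheta)=\langle f_j,e^{-it(T_j(p)+\vartheta q/\varepsilon)}f_j\rangle.
$$

Lemma 3 with $A=e_j\cdot y$ gives $|Z|\le C\langle t\rangle^{-6}$ for all real $\vartheta$. Since $\nabla T_j$ is bounded, the evolved vector $f_j(t)$ obeys $\||y|f_j(t)\|\le C\langle t\rangle$. As $|q|/\varepsilon\le C|y|$, Duhamel's formula gives $|Z''|\le Ct^2\langle t\rangle^2$.

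The inequality $\|Z'\|_\infty^2\le4\|Z\|_\infty\|Z''\|_\infty$ now yields $|Z(\varepsilon)-Z(0)|\le C\varepsilon|t|\langle t\rangle^{-2}$. Both spectral measures have bounded densities, and Esseen's inequality finishes the proof. ∎

Suppose now that $U(x_0)=0$ and $\nabla U(x_0)=(F,0,\dots,0)$ with $F\ge c$. *Edge coordinates* are defined by $x=x_0+\ell a$, where $\ell=(\hbar^2/F)^{1/3}$. In these coordinates,

$$
h/(F\ell)=h_0+q,\qquad h_0=-\Delta+a_1,\qquad |q(a)|\le C\lambda\langle a\rangle^m. \tag{S2}
$$

**Lemma 5.** *The spectral measures of a Schwartz function $f$ for $h_0+q$ and $h_0$ are related by $\sim_\lambda$.*

*Proof.* We have $q(a)=Q(\ell a)/\ell$, where $Q$ is locally bounded in $C^{1,\alpha}$ and $Q(0)=\nabla Q(0)=0$. Cutting $Q$ off at a small fixed radius gives a bounded $\tilde q$, equal to $q$ for $|a|\le c\lambda^{-2}$, with $|\nabla\tilde q|\le\frac12$ and $[\nabla\tilde q]_\alpha\le C\lambda^{2\alpha}$.

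Let $q_1$ be the convolution of $\tilde q$ with a fixed even mollifier. Then

$$
|\nabla q_1|\le\tfrac12,\qquad \|q_1-\tilde q\|_\infty\le C\lambda^{2\alpha},\qquad |q_1|\le C\lambda^{2\alpha}\langle a\rangle^2,
$$

and all higher derivatives of $q_1$ are bounded. Lemma 3 with $A=i\partial_1$ applies to both $h_0$ and $h_0+q_1$. Also $\|\langle a\rangle^2e^{-ith_0}f\|\le C\langle t\rangle^4$. So the Fourier transforms of the two spectral measures differ by at most

$$
C\min\big(\lambda^{2\alpha}|t|\langle t\rangle^4,\ \langle t\rangle^{-p}\big).
$$

Split Esseen's integral at $|t|=\lambda^{-(2\alpha-1)/5}$ and take $p$ large. Since $2\alpha>1$, the result is $O(\lambda)$.

Lemma 1 with $J=1$ takes us from $q_1$ to $\tilde q$. Lemma 2, with $M$ and $r$ of order $\lambda^{-2}$, takes us from $\tilde q$ to $q$. ∎

## III. A priori bounds for the interacting gas

Write $K=H_n-E_n$. A *low state* is a unit vector in the range of $\mathbf 1(K\le1)$. For a real bounded Lipschitz function $G$ on $\mathbb R^{dn}$ we have the IMS identity

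$$
\langle G\Psi,KG\Psi\rangle=\operatorname{Re}\langle G\Psi,GK\Psi\rangle+\hbar^2\big\||\nabla G|\Psi\big\|^2. \tag{S3}
$$

We write $u_k[f]=\int\bar f\,u_k$, so that $u_k[f_1\otimes\dots\otimes f_k]=\mathsf c(f_k)\cdots\mathsf c(f_1)\Psi$. Recall that $\|\mathsf c(f)\|\le\|f\|$.

**Lemma 6.** *For $n\le2N$, every low state satisfies $\rho^{(k)}\le CN^k$. For a ground state and $l>k$,*

$$
\rho^{(l)}(\mathbf z,\mathbf z')\le CN^l\int e^{-|\mathbf x-\mathbf z|/\hbar}\rho^{(k)}(\mathbf x)\,d\mathbf x. \tag{S4}
$$

*Proof.* We first show that $\mu_n\le C$. Take a ground state $\Psi$ of $H_{n-1}$ and normalized bumps $f_z$ supported in $B(z,\eta\hbar)$, with $\eta$ small and fixed. Averaging over the unit ball, we find $z$ such that

$$
\int_{B(z,2\eta\hbar)}\rho^{(1)}\le\tfrac12,\qquad \int|f_z|^2\,(|w|*\rho^{(1)})\le CN.
$$

Let $\Theta=\Psi\prod_j\chi(x_j)$, where the cutoff $\chi$ vanishes on $B(z,\eta\hbar)$ and equals $1$ outside $B(z,2\eta\hbar)$. Then $\|\Theta\|^2\ge\frac12$, and by (S3) the energy of $\Theta$ is at most $E_{n-1}+C$. The $n$ terms of $\mathsf c^*(f_z)\Theta$ have disjoint supports. Its energy is therefore that of $f_z\otimes\Theta$, which is at most $E_{n-1}+C$.

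Since $V$ and $w$ are bounded below, it follows that

$$
K=-\hbar^2\Delta_{\mathbf x}+\mathcal A(\mathbf x),\qquad \mathcal A(\mathbf x)\ge-C,
$$

on $L^2(\mathbb R^{dk};\mathcal H_{n-k})$. Let $\omega=e^{-|\mathbf x-\mathbf z|/\hbar}$, and let $M$ be the supremum of $\|\omega u_k\|^2$ over low states. The vector $K\Psi$ is a low state times a factor at most $1$, so (S3) gives $\hbar^2\|\omega\nabla u_k\|^2\le CM$.

On a cube $Q$ of side $\eta\hbar$, Poincaré's inequality reads

$$
\int_Q\|u_k\|^2\le\big\|u_k[\,|Q|^{-1/2}\mathbf 1_Q]\big\|^2+C\eta^2\hbar^2\int_Q\|\nabla u_k\|^2.
$$

The first term on the right is at most $1$. Summing over cubes with the weight $\omega^2$ gives $M\le C_\eta+C\eta^2M$, and hence $M\le C$.

Write $\Psi=e^{-K}\Psi'$, where $\Psi'$ is a low state times a factor at most $e$. The Trotter formula gives

$$
\|u_k(\mathbf z)\|\le C\big(e^{\hbar^2\Delta}\|u_k'(\cdot)\|\big)(\mathbf z)\le CN^{k/2}\|\omega u_k'\|\le CN^{k/2}.
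$$

For (S4), repeat the argument in $l$ variables with $K\Psi=0$ and $\Psi'=\Psi$. Bound the first term in Poincaré's inequality by $\int_{Q'}\rho^{(k)}$, where $Q'$ is the projection of $Q$ onto the first $k$ variables. ∎

In particular, $U_\Psi-V$ is bounded in $C^{1,\alpha}$ for low states, as is $W-V$. Section II thus applies to $h_\Psi$ and to $h_{\rm TF}=-\hbar^2\Delta+W$.

We regularize the Coulomb term by a decomposition of Fefferman–de la Llave type [18]. Fix a smooth, radial, nonnegative, positive definite $\zeta$, supported in the unit ball and with integral $1$ along a ray. Put

$$
w^r(x)=w_0(x)+\kappa\int_r^\infty\zeta(x/t)\,\frac{dt}{t^2},\qquad 0<r\le1.
$$

Both $w^r$ and $w^{r'}-w^r$, for $r'<r$, are positive definite. Moreover,

$$
0\le w-w^r\le\frac{\kappa\,\mathbf 1_{|x|\le r}}{|x|},\qquad w^r-w_0\asymp\frac{\kappa}{r+|x|},\qquad |\nabla(w^r-w_0)|\le\frac{C\kappa}{(r+|x|)^2}. \tag{S5}
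$$

Let $\varrho=N^{-1}\sum_j\delta_{x_j}$, and define

$$
\phi=w*(\varrho-\rho),\qquad \phi^r=w^r*(\varrho-\rho).
$$

Let $e_1\le e_2\le\cdots$ be the eigenvalues of $h_{\rm TF}$, with eigenfunctions $\psi_i$, and put $n_i=\|\mathsf c(\psi_i)\Psi\|^2$. Integrating Lemma 4 gives, for some $c_0>0$ and all $|E|\le c_0$,

$$
\#\{i:e_i\le E\}=N\mathcal Z(E)+O(N\hbar),\qquad \mathcal Z(E)=c_d\int(E-W)_+^{d/2}. \tag{S6}
$$

Here $\mathcal Z(0)=1$ and $c\le\mathcal Z'\le C$. In $d=2$, assumption (A3) is what makes $\int\Lambda^{-1/2}dx$ bounded.

**Lemma 7.** *If $|n-N|\le N\hbar$ and $r\ge\hbar$, every low state satisfies*

$$
\sup_x\|\phi^r(x)\Psi\|^2\le C\hbar^2\,w^r(0),\qquad \sum_{e_i>c_0}n_i\le CN\hbar^2.
$$

*Proof.* Let $D$ and $D_r$ be the quadratic forms with kernels $w$ and $w^r$. Then

$$
H_n=\sum_jh_{{\rm TF},j}+I-\frac N2D(\rho),\qquad I=\frac1N\sum_{i<j}w(x_i-x_j)-\sum_jw*\rho(x_j)+\frac N2D(\rho).
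$$

We have $w\ge w^\hbar$, $(w-w^\hbar)*\rho\le C\hbar^2$ and $w^\hbar(0)\le CN\hbar^2$. Therefore

$$
I\ge\frac N2D_\hbar(\varrho-\rho)-CN\hbar^2.
$$

For an upper bound on $E_n$, take the Slater determinant of $\psi_1,\dots,\psi_n$. By (S6), its projection lies between $\mathbf 1(h_{\rm TF}\le-C\hbar)$ and $\mathbf 1(h_{\rm TF}\le C\hbar)$. By Lemma 4, the function $\tau=N^{-1}\sum_{i\le n}|\psi_i|^2-\rho$ is $O(\hbar)$ in $L^1$, and also in $L^\infty$ if $d=3$. The exchange energy is nonpositive, so in this state $\langle I\rangle\le\frac N2D(\tau)\le CN\hbar^2$.

Since $N\hbar^2\ge1$, every low state obeys

$$
\Big(\sum_ie_in_i-\sum_{i\le n}e_i\Big)+\frac N2\langle\Psi,D_\hbar(\varrho-\rho)\Psi\rangle\le CN\hbar^2.
$$

The bracket is at least $\sum_{i>n}(e_i-e_n)n_i$, and $e_n=O(\hbar)$. Also $|\phi^r(x)|^2\le w^r(0)D_r(\varrho-\rho)\le w^r(0)D_\hbar(\varrho-\rho)$ by Cauchy–Schwarz. Both claims follow. ∎

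For $0\le j\le j_*=\lfloor\frac18\log_2(1/\hbar)\rfloor$, put

$$
\epsilon_j=2^j\hbar^{5/4}\le\hbar^{9/8},\qquad Q_j=\mathbf 1(K\le\epsilon_j).
$$

Let $\mathcal L_j$ be the set of unit vectors in the range of $Q_j$, over all $n$ with $|n-N|\le j+\log N$. Define the nondecreasing sequence

$$
\sigma_j=\hbar+\sup_{\Psi\in\mathcal L_j}\sup_x\|\phi(x)\Psi\|.
$$

Lemma 6 and (S5) give

$$
\|(\phi-\phi^r)(x)\Psi\|^2\le C\kappa^2(r/N+r^4). \tag{S7}
$$

For $r=\sqrt\hbar$ this is $O(\hbar^2)$. With Lemma 7 we obtain

$$
\sigma_j\le C\hbar^{3/4},\qquad\text{and}\qquad \sigma_j\le C\hbar\ \text{ if }\kappa=0. \tag{S8}
$$

## IV. Derivation of the sum rule

**Lemma 8.** *For $\Psi\in\mathcal L_j$, the operator $R$ in (8) satisfies $\|R\|\le C\sigma_j$ and $\|J^*R\|\le C\hbar^{9/8}$.*

*Proof.* By Hardy's inequality the interaction does not change the operator domains, so $JD(h_\Psi)\subset D(L)$. Let $\tilde\Phi(x)=\Phi(x)-\langle\Psi,\Phi(x)\Psi\rangle$, acting in any particle sector, and write $u=u_1$. Commuting the Hamiltonian with $\mathsf c^*(f)$ and $\mathsf c(f)$ gives

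$$
Rf=Bf+\Big(\mathsf c^*(f)K\Psi\oplus-\overline{\mathsf c(f)K\Psi}\Big),\qquad Bf=B_+f\oplus\overline{B_-f}.
$$

Here $B_-f=\int\bar f(x)\tilde\Phi(x)u(x)\,dx$, and $B_+f$ is $\sqrt{n+1}$ times the antisymmetric projection of $f(x)\tilde\Phi(x)\Psi$. The terms containing $K$ have norm at most $\epsilon_j\|f\|$.

Expanding the projection, and writing $w_{xy}=w(x-y)/N$, we find

$$
\|B_+f\|^2=\int|f(x)|^2\|\tilde\Phi(x)\Psi\|^2-\iint\bar f(x)f(y)\big\langle(\tilde\Phi(x)+w_{xy})u(y),(\tilde\Phi(y)+w_{xy})u(x)\big\rangle.
$$

The part of the double integral that is quadratic in $\tilde\Phi$ equals $\|B_-f\|^2$. With $M(x,y)=\langle u(y),\tilde\Phi(x)u(x)\rangle$, it follows that

$$
\|Bf\|^2=\int|f(x)|^2\|\tilde\Phi(x)\Psi\|^2-\iint\bar f(x)f(y)\Big[w_{xy}(M+M^*)(x,y)+w_{xy}^2\,\gamma^{(1)}(x;y)\Big]. \tag{S9}
$$

The same expansion, together with $\langle\Psi,\tilde\Phi(x)\Psi\rangle=0$, shows that $J^*B$ has kernel $-w_{xy}\gamma^{(1)}(x;y)$.

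As operators, $\|\gamma^{(1)}\|\le1$ and $\|M\|\le\|B_-\|\le\|B\|$. The norm $\|B\|$ is finite by Hardy's inequality. Lemma 6 with $k\le3$ bounds the kernels of both $\gamma^{(1)}$ and $M$ by $CN$. For any operator $T$ with $|T(x,y)|\le CN$, we claim that

$$
\|w_{xy}T(x,y)\|_{\rm op}\le C\hbar^2(1+\|T\|). \tag{S10}
$$

Indeed, by Bochner's theorem the contribution of $w^\hbar$ is a superposition of the operators $e^{i\xi\cdot x}Te^{-i\xi\cdot x}$ with total weight $w^\hbar(0)/N\le C\hbar^2$. By Schur's test the remainder has norm at most $C\|w-w^\hbar\|_1\le C\hbar^2$.

Similarly, $(w^\hbar)^2$ is positive definite and $\|w^2-(w^\hbar)^2\|_1\le C\kappa\hbar$. The term with $w_{xy}^2$ in (S9) is therefore $O(\hbar^4)\|f\|^2$.

Finally, $\|\tilde\Phi(x)\Psi\|\le\|\phi(x)\Psi\|\le\sigma_j$. Hence $\|B\|^2\le\sigma_j^2+C\hbar^2(1+\|B\|)$ and $\|J^*B\|\le C\hbar^2$. ∎

Since $\|h_\Psi-h_{\rm TF}\|\le\sigma_j$, we have $\|LJ-Jh\|\le C\sigma_j$ for both $h=h_\Psi$ and $h=h_{\rm TF}$. This gives bounds of Davis–Kahan type [19]:

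$$
\begin{aligned}
\|\mathsf c(f)\Psi\|&\le\frac{C\sigma_j\|f\|}{b-\mu_n}&&\text{if } f=\mathbf 1(h\ge b)f\text{ and } b>\mu_n,\\
\|\mathsf c^*(f)\Psi\|&\le\frac{C\sigma_j\|f\|}{\mu_{n+1}-b}&&\text{if } f=\mathbf 1(h\le b)f\text{ and } b<\mu_{n+1}.
\end{aligned} \tag{S11}
$$

The first follows from $\Pi Jf=-\int_0^\infty e^{tL}\Pi(LJ-Jh)e^{-th}f\,dt$. For the second, use $1-\Pi$ and reverse the sign of $t$.

## V. Derivation of the global density

**Lemma 9.** *If $j<j_*$ and $|n-N|\le j+\log N$, then $|\mu_n|+|\mu_{n+1}|\le C\sigma_{j+1}$.*

*Proof.* Put $s=\sigma_{j+1}$, which is small by (S8). Take a ground state in $\mathcal L_{j+1}$ with $l$ particles, and a large fixed $M$.

If $\mu_l\le-Ms$, then (S11) gives $n_i\le Cs^2/(e_i+Ms)^2$ for $e_i>-Ms$. By (S6), each interval of length $s$ in $[-c_0,c_0]$ contains at most $CNs$ eigenvalues. Using Lemma 7 above $c_0$, we get

$$
l=\sum_in_i\le N\mathcal Z(-Ms)+CNs\le N-cNMs+CNs.
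$$

This is impossible for large $M$, because $|l-N|\le Ns$.

If $\mu_{l+1}\ge Ms$, then $1-n_i\le Cs^2/(Ms-e_i)^2$ for $e_i<Ms$. The eigenvalues below $-c_0$ contribute $O(Ns^2)$ to the sum of these bounds. We obtain $l\ge N+cNMs-CNs$, which is also impossible.

Thus $\mu_l\ge-Cs$ and $\mu_{l+1}\le Cs$. Apply this with $l=n-1,\ n,\ n+1$. ∎

**Lemma 10.** *If $d=3$, $j<j_*$ and $\Psi\in\mathcal L_j$, then $\|N^{-1}\rho^{(1)}-\rho\|_\infty\le C\sigma_{j+1}$.*

*Proof.* Let $s$ be a large fixed multiple of $\sigma_{j+1}$. Put

$$
f_0=N^{-1/2}\mathbf 1(h_\Psi\le1)\delta_x,\qquad f_i=N^{-1/2}\mathbf 1(2^{i-1}<h_\Psi\le2^i)\delta_x\quad(i\ge1).
$$

The eigenfunction expansion gives $N^{-1/2}u_1(x)=\sum_i\mathsf c(f_i)\Psi$. The heat kernel bound gives $\|f_i\|\le C2^{3i/4}$. By (S11) and Lemma 9, the terms with $i\ge1$ have total norm at most $Cs\sum_i2^{-i/4}\le Cs$.

By Lemma 4, the spectral measure of $(h_\Psi,f_0)$ is $\hbar$-regular, and its mass on $(-\infty,0]$ is

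$$
c_3\big(-U_\Psi(x)\big)_+^{3/2}+O(\hbar)=\rho(x)+O(s).
$$

Lemmas 1 and 8 transfer this, at scale $s$, to $(L,Jf_0)$. Equation (7) and Lemma 9 then give $\|\mathsf c(f_0)\Psi\|^2=\rho(x)+O(s)$. ∎

*Proof of Theorem 2.* By Lemmas 9 and 10 it suffices to prove

$$
\sigma_1\le C\hbar. \tag{S12}
$$

By (S8) we may assume $d=3$. Fix a small $r$, independent of $N$, and let $G=\phi^{\sqrt\hbar}(x)-\phi^r(x)$. We have $\|w^{\sqrt\hbar}-w^r\|_1\le Cr^2$. Applying Lemma 10 to every vector of $\mathcal L_{j+1}$ gives

$$
\|Q_{j+1}GQ_{j+1}\|\le Cr^2\sigma_{j+2}.
$$

Let $\Psi\in\mathcal L_j$. Lemma 6 and (S5) give $\hbar^2\||\nabla G|\Psi\|^2\le C\hbar^{9/2}$. By (S3),

$$
2\epsilon_j\|(1-Q_{j+1})G\Psi\|^2\le\langle G\Psi,KG\Psi\rangle\le\epsilon_j\|GQ_j\|^2+C\hbar^{9/2}.
$$

Therefore

$$
\|GQ_j\|^2\le(Cr^2\sigma_{j+2})^2+\tfrac12\|GQ_j\|^2+C\hbar^{13/4}.
$$

We add the bounds on $\phi^r$ from Lemma 7 and on $\phi-\phi^{\sqrt\hbar}$ from (S7). The result is

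$$
\sigma_j\le C_r\hbar+Cr^2\sigma_{j+2}\qquad(j+2\le j_*),
$$

where the second constant does not depend on $r$. Choose $r$ with $Cr^2\le1/16$ and iterate. By (S8),

$$
\sigma_1\le C\hbar+C\,2^{-2j_*}\hbar^{3/4}\le C\hbar.\qquad∎
$$

For the pointwise estimates we also need a tail bound.

**Lemma 11.** *For every $p$ there is a constant $C_p$ such that, in every ground state of $H_N$, the event $\sup_{|x-x_0|\le1}|\phi^{\sqrt\hbar}(x)|>C_p\hbar$ has probability at most $\hbar^p$.*

*Proof.* Let $G=\phi^{\sqrt\hbar}(x)$. By (S7) and (S12), $\|GQ_0\|\le C_0\hbar$. So any $\Theta$ supported in $\{|G|\ge2C_0\hbar\}$ has $\|Q_0\Theta\|\le\frac12\|\Theta\|$, and hence $\langle\Theta,K\Theta\rangle\ge\frac34\hbar^{5/4}\|\Theta\|^2$.

By (S5), $|\nabla(w^r-w_0)|^2\le Cr^{-3}(w^r-w_0)$. On $\{|G|\le1\}$ it follows that

$$
|\nabla G|^2\le CN^{-1}(1+\kappa\hbar^{-3/2})\le C\hbar^{3/2}.
$$

For a fixed $t\ge2C_0$, apply (S3) to the function of $|G|$ that rises linearly from $0$ at $t\hbar$ to $1$ at $(t+1)\hbar$. This gives

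$$
\mathbb P\big(|G|>(t+1)\hbar\big)\le C\hbar^{1/4}\,\mathbb P\big(|G|>t\hbar\big).
$$

Finitely many iterations give any power of $\hbar$. Since $\phi^{\sqrt\hbar}(x)$ is $C/\hbar$-Lipschitz in $x$, a union bound over a grid of mesh $\hbar^2$ finishes the proof. ∎

## VI. Determinantal structure at the edge

From now on $\Psi$ is a ground state of $H_N$. The difference $U_\Psi-W$ is $O(\hbar)$ uniformly and is bounded in $C^{1,\alpha}$. By interpolation its gradient is $O(\hbar^{\alpha/(1+\alpha)})=O(\lambda)$. So $U_\Psi$ vanishes at a point $x_0+O(\hbar)$, where its gradient is $\nabla W(x_0)+O(\lambda)$.

On bounded sets, the edge coordinates of $U_\Psi$ at that point differ from those of Theorem 1 by $O(\lambda)$. Since $\mathcal K_{\rm edge}$ is smooth, it suffices to prove (4) in the new coordinates. We pass to them unitarily and write

$$
h=h_\Psi/(F\ell)=h_0+q,\qquad P=\mathbf 1(h\le0),\qquad P_0=\mathbf 1(h_0\le0).
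$$

**Lemma 12.** *For Schwartz functions $f_i$ and $g_i$,*

$$
\big\langle u_k[g_1\otimes\dots\otimes g_k],\,u_k[f_1\otimes\dots\otimes f_k]\big\rangle=\det_{i,j\le k}\langle f_i,P_0g_j\rangle+O(\lambda).
$$

*Proof.* *One particle.* In the energy unit $F\ell$, Lemma 8 and (S12) give $\|R\|\le C\lambda$ and $\|J^*R\|\le C\lambda^{11/8}$. Lemma 9 gives $|\mu_N|+|\mu_{N+1}|\le C\lambda$ in the same unit. Combine Lemmas 5 and 1 with (7), and polarize:

$$
\langle\mathsf c(g)\Psi,\mathsf c(f)\Psi\rangle=\langle f,Pg\rangle+O(\lambda)=\langle f,P_0g\rangle+O(\lambda). \tag{S13}
$$

Put $f^-=Pf$ and $f^+=f-f^-$. By regularity, the spectral piece of $f$ with $|h|\le C\lambda$ has norm $O(\sqrt\lambda)$, and the piece with $|h|\asymp2^i\lambda$ has norm $O(2^{i/2}\sqrt\lambda)$. On the latter piece (S11) gains a factor $2^{-i}$. Hence

$$
\|\mathsf c(f^+)\Psi\|+\|\mathsf c^*(f^-)\Psi\|\le C\sqrt\lambda. \tag{S14}
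$$

*The equation for $u_k$.* Let $A_k=(H_{N-k}-E_N)/(F\ell)$. Lemma 9 gives $A_k\ge-C\lambda$. For $f=f_1\otimes\dots\otimes f_k$ with $f_i\in D(h)$, the Schrödinger equation reads

$$
A_ku_k[f]=-u_k\Big[\sum_ih_if\Big]-(\mathcal Vu_k)[f],\qquad F\ell\,\mathcal V=\sum_{i\le k}\tilde\Phi(x_i)+\frac1N\sum_{i<j\le k}w(x_i-x_j). \tag{S15}
$$

Here $h_i$ acts on the $i$-th factor, and $\tilde\Phi$ acts on the remaining $N-k$ particles. We claim that

$$
\|(\mathcal Vu_k)[f]\|\le C\lambda\prod_i\|f_i\|. \tag{S16}
$$

Each pair term of $F\ell\,\mathcal V$ contributes $O(\hbar^2)\prod_i\|f_i\|$. This follows from the proof of (S10), because $\|u_2[f_1\otimes f_2]\|\le\|f_1\|\|f_2\|$, and $\|u_2\|\le CN$ in the original variables. Up to pair terms, the term with $\tilde\Phi(x_1)$ equals $\mathsf c(f_k)\cdots\mathsf c(f_2)B_-f_1$, and $\|B_-\|\le C\hbar$. The other terms are symmetric, so (S16) follows.

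*Wick's rule.* Expand $\mathsf c^*(g_1)\cdots\mathsf c^*(g_k)\mathsf c(f_k)\cdots\mathsf c(f_1)$ by the operator form of Wick's theorem, treating $\mathsf c(f^+)$ and $\mathsf c^*(g^-)$ as annihilators. The fully contracted term is $\det\langle f_i,Pg_j\rangle$. Every other term is a bounded coefficient times a normal-ordered product of $l$ factors $\mathsf c^*$ and $l$ factors $\mathsf c$.

If $l=1$, the expectation of this product is $O(\lambda)$ by (S13). If $l\ge2$, split each factor into its two parts. A monomial containing both a creator and an annihilator has expectation $O(\lambda)$, by (S14) on each side. The two remaining monomials have, up to sign, conjugation and relabeling, the expectation $\Gamma(0)$, where

$$
\Gamma(t)=\Big\langle u_l\Big[\bigotimes_ie^{th}g_i^-\Big],\,u_l\Big[\bigotimes_ie^{-th}f_i^+\Big]\Big\rangle.
$$

By $\lambda$-regularity, each of these $2l$ functions has norm at most $C\langle t\rangle^{-1/2}$ for $0\le t\le1/\lambda$. Differentiate $\Gamma$ using (S15). The two terms containing $A_l$ cancel, so (S16) gives $|\Gamma'(t)|\le C\lambda\langle t\rangle^{-l}$. This is integrable because $l\ge2$, and $|\Gamma(1/\lambda)|\le C\lambda^l$. Hence $\Gamma(0)=O(\lambda)$.

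Finally, (S13) allows us to replace $P$ by $P_0$ in the determinant. ∎

## VII. Derivation of the pointwise edge kernel

It remains to replace the test functions in Lemma 12 by points. Put

$$
\mathcal V_0(\mathbf b)=\mathcal V+\sum_iq(b^i),\qquad u^*(\mathbf b)=\operatorname*{ess\,sup}_{\mathbf b'}\,e^{-|\mathbf b-\mathbf b'|}\|u_k(\mathbf b')\|.
$$

*Size of the perturbation.* We claim that

$$
\|\mathcal V_0u_k(\mathbf b)\|\le C\lambda\Big(\langle\mathbf b\rangle^m+\kappa\sum_{i<j}|b^i-b^j|^{-1}\Big)u^*(\mathbf b)+\mathcal E(\mathbf b). \tag{S17}
$$

Here $\|\mathcal E\|_\infty$ is at most a fixed negative power of $\hbar$. The norm $\|\mathcal E\|_2$ can be made smaller than any prescribed power of $\hbar$, at the price of enlarging $C$.

The pair terms and the terms $q(b^i)$ satisfy (S17) by (A2) and (S2). For the others, take $r=\sqrt\hbar$ and write

$$
\tilde\Phi(x_i)=\frac1N\sum_{j>k}(w-w^r)(x_i-x_j)+\phi^r(x_i)+O(\hbar),
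$$

where $\phi^r$ involves all $N$ particles. Use (S4) with $l=k+1$ and $l=k+2$. The first sum, applied to $u_k(\mathbf b)$, then has norm at most

$$
C\kappa\,(r/N+r^4)^{1/2}u^*(\mathbf b)\le C\hbar\,u^*(\mathbf b).
$$

We always have $|\phi^r|\le C\hbar^{-1/2}$. If $|x_i-x_0|>1$, then $|b^i|\ge c\lambda^{-2}$, so this bound is absorbed by the weight $\langle\mathbf b\rangle^m$. If $|x_i-x_0|\le1$, then $|\phi^r(x_i)|\le C_p\hbar$ outside the event $\mathcal B$ of Lemma 11.

Thus (S17) holds with $\mathcal E(\mathbf b)=C\hbar^{-2}\|\mathbf 1_{\mathcal B}u_k(\mathbf b)\|$. Lemma 6 bounds $\|\mathcal E\|_\infty$, and $\|\mathcal E\|_2^2\le CN^k\hbar^{p-4}$.

*Duhamel's formula.* Let $f_t$ be a product of Schwartz solutions of $\partial_tf=-h_0f$. By (S15),

$$
u_k[f_0]=e^{-tA_k}u_k[f_t]-\int_0^te^{-sA_k}(\mathcal V_0u_k)[f_s]\,ds,\qquad \|e^{-sA_k}\|\le e^{C\lambda s}. \tag{S18}
$$

We apply this to the heat kernel of $h_0$, which also underlies the computation in [3]:

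$$
p_t^a(b)=(4\pi t)^{-d/2}\exp\Big(-\frac{|a-b|^2}{4t}-\frac{t(a_1+b_1)}2+\frac{t^3}{12}\Big).
$$

Take $f_t=\bigotimes_ip_t^{a^i}$ and let the initial time tend to $0$. At Lebesgue points the left side of (S18) becomes $u_k(\mathbf a)$.

For $s\le1/\langle\mathbf a\rangle$, the function $f_s$ is bounded by a constant times a Gaussian probability density of width $C\sqrt s$ centered at $\mathbf a$. The singularities in (S17) then contribute $O(s^{-1/2})$, which is integrable in $s$.

For any $s_0\in(0,1)$, the term $\mathcal E$ contributes at most

$$
C\big(s_0\|\mathcal E\|_\infty+s_0^{-dk/4}\|\mathcal E\|_2\big)
$$

to the time integral. This is $O(\lambda)$ if we first take $s_0$ to be a high power of $\hbar$ and then take $p$ large.

Now choose $t=1/\langle\mathbf a\rangle$ and use $\|u_k[f_t]\|\le\|f_t\|\le C\langle\mathbf a\rangle^{dk/4}$. We obtain the implication

$$
\|u_k\|\le M\langle\cdot\rangle^{m_1}\quad\Longrightarrow\quad\|u_k\|\le C(1+\lambda M)\langle\cdot\rangle^{m_2},
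$$

where $C$ and $m_2$ depend on $m_1$ but not on $M$ or $N$. By Lemma 6 we may start from $M=C\lambda^{-dk/2}$ and $m_1=0$. After finitely many steps, $\|u_k(\mathbf a)\|\le C\langle\mathbf a\rangle^m$.

Inserting this in (S17) shows that $(\mathcal V_0u_k)[f]=O(\lambda)$ for Schwartz $f$. For bounded $\mathbf a$, the same estimates with $t=1$ give

$$
u_k(\mathbf a)=e^{-A_k}u_k\Big[\bigotimes_ip_1^{a^i}\Big]+O(\lambda). \tag{S19}
$$

*Removal of $e^{-A_k}$.* We have $h_0=\mathcal Ua_1\mathcal U^*$, where $\mathcal U$ is the Fourier multiplier $\exp i(\xi_1^3/3+\xi_1|\xi'|^2)$ and $\xi=(\xi_1,\xi')$. This multiplier preserves the Schwartz space. So does every smooth function of $h_0$ with bounded derivatives.

In particular, $e^{-th_0}(1-\theta(h_0))p_1^a$ is $O(e^{-t/2})$ in every Schwartz seminorm. Letting $t\to\infty$ in (S18) with $k=1$ gives

$$
\big\|\mathsf c\big((1-\theta(h_0))p_1^a\big)\Psi\big\|\le C\lambda.
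$$

Annihilation operators anticommute, so each $p_1^{a^i}$ in (S19) may be replaced by $\theta(h_0)p_1^{a^i}$.

Finally, put

$$
f^a=e^{h_0}\theta(h_0)p_1^a=\theta(h_0)\delta_a.
$$

These functions form a bounded set of Schwartz functions as $a$ ranges over a bounded set. Apply (S18) on $[0,1]$ to $f_t=\bigotimes_ie^{(1-t)h_0}\theta(h_0)p_1^{a^i}$, and compare with (S19). The result is

$$
u_k(\mathbf a)=u_k\big[f^{a^1}\otimes\dots\otimes f^{a^k}\big]+O(\lambda).
$$

Since $\theta=1$ on $(-\infty,0]$, we have $\langle f^a,P_0f^b\rangle=\mathcal K_{\rm edge}(a,b)$. Lemma 12 therefore gives

$$
\langle u_k(\mathbf b),u_k(\mathbf a)\rangle=\det_{i,j\le k}\mathcal K_{\rm edge}(a^i,b^j)+O(\lambda).
$$

As $\lambda=N^{-1/(3d)}$, this proves Theorem 1. ∎
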